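\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\iv}[2]{[\![#1,#2]\!]}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{fact}{Fact}

\title{A short proof that k-medoids and p-median clustering\\ are polynomial for a 2d Pareto front}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the clustering of $N$ points of a two-dimensional Pareto front around $K$ medoids, with distances raised to a power $\alpha>0$. Dupin, Nielsen and Talbi solved this problem in $O(N^3)$ time and $O(KN)$ space, and in $O(N^2)$ time for $K\leqslant 2$. We derive these bounds from one scalar product and one recurrence, without computing the cost or the medoid of any cluster. The proof treats all $K$ alike and gives the stronger time bound $O(KN^2)$. Their theorem also asserts $O(N\log N)$ time for $K=1$ on convex or concave fronts, for every $\alpha>0$. We show separately that this assertion is false on the real RAM with square roots: for $\alpha=3$, quadratic time is necessary.
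\end{abstract}

\section{Introduction}

A bi-objective optimization method may return many more non-dominated solutions than a decision maker can examine. Their objective values form a two-dimensional Pareto front (2d PF), which one would like to summarize by $K$ of its $N$ points. The p-median and k-medoids criteria choose these representatives so as to minimize the sum of the distances, or of the squared distances, from the points to their representatives.

Dupin, Nielsen and Talbi \cite[Theorem 1]{DNT} give the following bounds for an arbitrary exponent $\alpha>0$ on the distances:
\begin{itemize}
\item[(i)] $O(N^3)$ time and $O(KN)$ space for every $K$;
\item[(ii)] $O(N^2)$ time and $O(N)$ space for $K=2$, and $O(N^2)$ time for $K=1$;
\item[(iii)] $O(N\log N)$ time for $K=1$ if the front is convex or concave.
\end{itemize}
Their Dynamic Programming (DP) algorithm cuts the front into intervals. Most of their proof is spent on showing that optimal clusters are intervals, and on computing the costs of all intervals within the time and space allowed.

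Our proof drops the requirement that a cluster contain its center. We assign a center to each point, and ask only that the center change at most $K-1$ times along the front. A scalar product shows that the optimum is unchanged. The centers can then be tried one at a time, each with a single running sum. This yields $O(KN^2)$ time and $O(KN)$ space, which implies (i) and (ii).

Assertion (iii) cannot be kept as stated. Its proof in \cite{DNT} uses a unimodality property which fails on five points. We show that (iii) is true for even integers $\alpha$, and false for $\alpha=3$ in the model of Section~2, in which the algorithms of \cite{DNT} run. The proof of (i) and (ii) does not depend on this correction.

Section 2 fixes the notation and Section 3 reviews earlier work. Sections 4 and 5 contain the whole proof of (i) and (ii). Section 6 deals with (iii), and Section 7 concludes.

\section{Problem statement and notation}

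For $y=(y^1,y^2)$ and $z=(z^1,z^2)$ in $\RR^2$, write $y\prec z$ if $y^1<z^1$ and $y^2>z^2$. A \emph{2d PF} is a finite set $E$ in which any two distinct points are comparable for $\prec$. After sorting by the first coordinate, its points are
\[ x_1\prec x_2\prec\dots\prec x_N. \]
Let $\alpha>0$ and $K\in\iv1N$, and let $\|\cdot\|$ be the Euclidean norm. The cost of a nonempty cluster $P\subset E$ is
\[ f_\alpha(P)=\min_{c\in P}\sum_{x\in P}\|x-c\|^\alpha, \]
and a minimizer $c$ is a \emph{medoid} of $P$. The problem \emph{$K$-$\alpha$-Med2dPF} asks for a partition of $E$ into $K$ nonempty clusters of least total cost, and for this cost, denoted $\OPT$.

Complexities are worst-case bounds for deterministic algorithms on a real RAM. A real number occupies one cell. The operations $+,-,\times,\div,\sqrt{\ }$, comparisons and evaluations of $\|x-y\|^\alpha$ take unit time, and there is no rounding of reals to integers. No model is named in \cite{DNT}, but operations are counted there in this way.

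\section{State-of-the-art}

\subsection{The p-median problem and clustering in Pareto fronts}

The Euclidean p-median problem is NP-hard in the plane \cite{MS}, while DP solves it in $O(KN)$ time for sorted points of a line \cite{HT}. For a 2d PF and $\alpha=2$, an algorithm in $O(N^3)$ time and $O(N^2)$ space is given in \cite{DNT0}. The closest work to ours is \cite{DNT}. It proves that local minima consist of intervals, first for two clusters and then in general. It then studies how the medoid moves when an interval grows, designs two procedures for interval costs, and uses different algorithms for $K=2$ and $K\geqslant3$. The later paper \cite{Dup} quotes the same cubic bound, and we know of no later simplification. Other criteria have been studied on a 2d PF, among them k-center \cite{Cab}, dispersion \cite{Dup} and the integral R2 indicator \cite{Emm}.

\subsection{Segmentation of sequences}

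Our ingredients are known, and the simplification comes from combining them. The inequality in Lemma~\ref{mono} is the classical monotonicity of nearest-point maps. Nielsen and Nock \cite{NN} use connected Voronoi cells to justify interval clustering in dimension one. Segmentation by DP goes back at least to Bellman \cite{Bel}. Fixing the parameter of the last segment, so that it can be updated in constant time, is the update rule (8) of Rigaill \cite{Rig} for change-point detection. Over a finite parameter set, here $E$, it is a form of Viterbi's algorithm \cite{Vit}.

\subsection{Lower bounds for one medoid}

Quadratic lower bounds are known for general metrics accessed by distance queries \cite{Cha}. They do not apply to planar points given by coordinates. Section 6 uses instead Ben-Or's encoding of a computation by quadratic conditions \cite{BO}, together with an estimate of an algebraic degree. Algebraic degrees were used by Bajaj \cite{Baj} to rule out exact algorithms for the continuous median.

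\section{Intermediate results}

\begin{lemma}[Nearest centers are ordered]\label{mono}
Let $C\subset E$ be nonempty and let $x\prec x'$. If $c$ and $c'$ are points of $C$ nearest to $x$ and $x'$ respectively, then $c=c'$ or $c\prec c'$.
\end{lemma}

\begin{proof}
Adding $\|x-c\|^2\leqslant\|x-c'\|^2$ and $\|x'-c'\|^2\leqslant\|x'-c\|^2$ gives $\langle x'-x,\,c'-c\rangle\geqslant0$. The vector $x'-x$ has signs $(+,-)$. If $c'\prec c$, then $c'-c$ has signs $(-,+)$ and the scalar product is negative, a contradiction.
\end{proof}

An \emph{assignment} of length $i$ is any sequence $(c_1,\dots,c_i)\in E^i$. Its cost is $\sum_{l=1}^i\|x_l-c_l\|^\alpha$, and its \emph{runs} are its maximal blocks of equal consecutive terms. Let $M_{k,i}$ be the least cost of an assignment of length $i$ with at most $k$ runs. In particular, $M_{k,0}=0$, and $M_{0,i}=+\infty$ for $i\geqslant1$.

\begin{prop}[The relaxation is exact]\label{exact}
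We have $\OPT=M_{K,N}$. Moreover, let $C\subset E$ be a set of $K$ points containing all terms of an assignment that attains $M_{K,N}$. Sending each point of $E$ to a nearest point of $C$ gives an optimal partition.
\end{prop}

\begin{proof}
Choose one medoid in each cluster of an optimal partition, and assign every point to a nearest of these $K$ medoids. This assignment costs at most $\OPT$, and it has at most $K$ runs by Lemma~\ref{mono}. Hence $M_{K,N}\leqslant\OPT$.

Conversely, an assignment with at most $K$ runs has at most $K$ distinct terms, so a set $C$ as in the statement exists. Sending each point to a nearest point of $C$ does not increase the cost. Every point of $C$ is sent to itself, so we obtain $K$ nonempty clusters, each containing its center. This partition therefore costs at most $M_{K,N}$.
\end{proof}

\section{Dynamic Programming algorithm and complexity results}

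For $k,i\geqslant1$, the assignments of length $i$ with at most $k$ runs are exactly those obtained by appending a nonempty constant block to an assignment with at most $k-1$ runs. This gives the Bellman equation
\begin{equation}\label{bellman}
M_{k,i}=\min_{c\in E}\ \min_{0\leqslant j<i}\Big(M_{k-1,j}+\sum_{l=j+1}^{i}\|x_l-c\|^\alpha\Big).
\end{equation}
Algorithm 1 evaluates the inner minimum for all $i$ in one scan.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1: $K$-$\alpha$-Med2dPF on a sorted front}\\
\hline
set $M_{k,0}:=0$ and $M_{k,i}:=+\infty$ for all $k\in\iv0K$, $i\in\iv1N$\\
\textbf{for} $k=1$ to $K$\\
\quad \textbf{for} each $c\in E$\\
\quad\quad $t:=0$, $j:=0$\\
\quad\quad \textbf{for} $i=1$ to $N$\\
\quad\quad\quad \textbf{if} $M_{k-1,i-1}<t$ \textbf{then} $t:=M_{k-1,i-1}$, $j:=i-1$\\
\quad\quad\quad $t:=t+\|x_i-c\|^\alpha$\\
\quad\quad\quad \textbf{if} $t<M_{k,i}$ \textbf{then} $M_{k,i}:=t$, $B_{k,i}:=(j,c)$\\
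\textbf{return} $M_{K,N}$ and the table $B$\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{main}
For every $\alpha>0$ and $K\in\iv1N$, the problem $K$-$\alpha$-Med2dPF can be solved in $O(KN^2)$ time and $O(KN)$ space. In particular, the time is always $O(N^3)$, and the cases $K\leqslant2$ take $O(N^2)$ time and $O(N)$ space.
\end{theorem}

\begin{proof}
Assume that row $k-1$ of $M$ is correct, and fix $c$. After step $i$ of the scan, $t$ is the inner minimum in \eqref{bellman} and $j$ attains it. Indeed, this holds for $i=1$, and passing from $i-1$ to $i$ admits the new choice $j=i-1$ and adds the same term $\|x_i-c\|^\alpha$ to every choice. The last test takes the minimum over $c$, so row $k$ is correct.

To recover the centers, start at $(k,i)=(K,N)$. While $i>0$, read $(j,c)=B_{k,i}$, record $c$ and move to $(k-1,j)$. In at most $K$ steps, this lists the centers of an assignment attaining $M_{K,N}$. Proposition~\ref{exact} then gives an optimal partition in $O(KN)$ time. Sorting takes $O(N\log N)$ time, the three loops take $O(KN^2)$ time, and the two tables have $O(KN)$ entries.
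\end{proof}

This completes the proof of (i) and (ii).

\section{The case $1$-$\alpha$-Med2dPF on convex fronts: a correction}

Following \cite{DNT}, a 2d PF is \emph{convex} if it lies on the graph of a decreasing convex function of class $\mathcal C^2$. The map $x\mapsto-x$ exchanges convex and concave fronts, so we consider convex ones. Put $F(z)=\sum_{x\in E}\|z-x\|^\alpha$.

\subsection{Unimodality and even exponents}

The proof of (iii) in \cite[Proposition 3]{DNT} is a binary search, which requires $F(x_1),\dots,F(x_N)$ to decrease and then increase. For $\alpha=2$, the convex front
\[ (0,20),\ (1,7),\ (2,2),\ (7,1),\ (20,0) \]
gives the values $1708,\ 678,\ 708,\ 678,\ 1708$, so this property fails.

For a fixed even integer $\alpha$, and thus for k-medoids, (iii) holds for another reason. The function $F$ is then a polynomial of degree $\alpha$ in two variables. Its coefficients, and then its values on $E$, can be computed in $O(N)$ time. We now show that no such repair exists for $\alpha=3$.

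\subsection{Convex fronts with many medoids}

From now on, $\alpha=3$. A \emph{chain} is a set of points with distinct abscissas whose successive chord slopes increase strictly and lie in $(-1,1)$. Small perturbations of a chain are chains. The similarity $(s,t)\mapsto(s+t,t-s)$ turns a chain into a 2d PF with strictly increasing chord slopes. Such a front is convex: take a strictly supporting line of negative slope at each point, and round the corners of the upper envelope of these lines. We may therefore work with chains.

Our chains have $N=5m+1$ points, namely \emph{candidates} $z_0,\dots,z_m$ and \emph{anchors} $y_1,\dots,y_{4m}$, with $z_0$ in position $2m+1$ from the left. Let $G=(G_1,\dots,G_m)$, where $G_i=F(z_i)-F(z_0)$ is viewed as a function of the coordinates of all the points.

\begin{lemma}\label{ties}
Let $m\geqslant1$ and let $\Gamma\subset\RR$ be finite. There is such a chain, with its $8m$ anchor coordinates split into vectors $u^*\in\RR^r$ and $v\in\RR^{8m-r}$ for some $r\leqslant m$, such that:
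\begin{itemize}
\item[(a)] every candidate is a medoid;
\item[(b)] the entries of $v$ are algebraically independent over the field $\LL_0$ generated by $\Gamma$ and the coordinates of the candidates;
\item[(c)] when $u^*$ is replaced by a variable $u$, the differential $\partial_uG$ is injective at $u^*$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with the anchors $(\pm s,s^2/4)$ for $2m$ distinct values $s\in[1,1.1]$. Their contribution $\Phi(z)=\sum_j\|z-y_j\|^3$ is analytic near the origin and even in the abscissa. Thus
\[ \Phi(s,t)=\Phi(0,0)+as^2-bt+O(s^4+s^2|t|+t^2). \]
Here $a>0$ because each term has a positive definite Hessian at the origin, and $b>0$ because the anchors have positive ordinates.

Put $z_0=(0,0)$ and $z_i=(i\delta,h_i\delta^2)$, with $\delta>0$ and $h\in\RR^m$. The cubed distance between two candidates is $\delta^3$ times an analytic function of $(\delta,h)$. Hence $\delta^{-2}G_i$ extends analytically to $\delta=0$, with value $ai^2-bh_i$. For small $\delta$, the implicit function theorem gives $h_i=(a/b)i^2+O(\delta)$ such that $G=0$ and $\partial_hG$ is invertible.

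The slopes between successive candidates are $(a/b)(2i+1)\delta+O(\delta^2)$, so the points form a chain for small $\delta$. Each anchor has cubed norm less than $2$, so $F(z_0)<8m$ for small $\delta$. Each anchor is at distance at least $2$ from $2m$ others, so $F(y_j)\geqslant16m$. Thus (a) holds. Fix such a $\delta$.

Now let the anchor vector $y\in\RR^{8m}$ vary in a small open set. The implicit function theorem gives a smooth map $h(y)$ with $G(y,h(y))=0$, for which we still have a chain satisfying (a), and $\partial_hG$ is still invertible. Since $\partial_yG=-\partial_hG\circ Dh$, we have $\ker\partial_yG=\ker Dh$. Restrict to the open subset where $Dh$ has its largest rank $r\leqslant m$, and take a nonempty fiber of $h$ there. On this fiber the candidates are fixed. By the constant rank theorem, it is a manifold of dimension $8m-r$ with tangent space $\ker\partial_yG$.

Locally, the fiber is therefore a graph $u=\varphi(v)$ over an open set, for some splitting $(u,v)$ of the coordinates. No nonzero tangent vector of a graph has zero $v$-component, which gives (c) at each point of the graph. As $\LL_0$ is countable, the open set contains a vector $v$ satisfying (b). Take $u^*=\varphi(v)$.
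\end{proof}

\begin{lemma}\label{degree}
In Lemma~\ref{ties}, let $\LL=\LL_0(v)$. Then $D=[\LL(u^*):\LL]\geqslant2^{m(m+1)}$.
\end{lemma}

\begin{proof}
Since $r\leqslant m$, there is a set $J$ of $3m$ anchors with both coordinates in $v$. Consider the $3m(m+1)$ quantities $q_{i,y}=\|z_i-y\|^2$, for $i\in\iv0m$ and $y\in J$. In the polynomial ring $\LL_0[v]$ they are pairwise non-proportional, and they are irreducible because $\LL_0\subset\RR$. So no nonempty product of distinct $q_{i,y}$ is a square in $\LL$. Their square roots are therefore linearly independent over $\LL$, and generate a Galois extension of degree $2^{3m(m+1)}$ whose automorphisms are the changes of signs of these roots. Only the identity fixes all the numbers
\[ \sigma_i=\sum_{y\in J}\big(q_{i,y}\sqrt{q_{i,y}}-q_{0,y}\sqrt{q_{0,y}}\big),\qquad i\in\iv1m, \]
so the $\sigma_i$ generate the whole extension.

On the other hand, $G_i=0$ expresses $\sigma_i$ through the distances from candidates to points outside $J$. Each of the $m+1$ candidates has $2m$ other points outside $J$. So all the $\sigma_i$ lie in a field obtained from $\LL(u^*)$ by adjoining at most $2m(m+1)$ square roots. Hence $2^{3m(m+1)}\leqslant2^{2m(m+1)}D$.
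\end{proof}

\subsection{A quadratic lower bound}

We use the degree bound for the elimination of one block of quantifiers.

\begin{fact}[Basu, Pollack and Roy \cite{BPR}]
Let $\LL$ be a subfield of $\RR$. Let $A\subset\RR$ be defined by a formula $\exists X_1\dots\exists X_n\,\Psi(X_1,\dots,X_n,Y)$, where $\Psi$ is a Boolean combination of sign conditions on polynomials of degree at most $2$ over $\LL$. Then $A$ is defined by a Boolean combination of sign conditions on polynomials in $\LL[Y]$ of degree $2^{O(n)}$.
\end{fact}

In particular, a least element of $A$, being a boundary point, has degree $2^{O(n)}$ over $\LL$.

\begin{theorem}\label{lower}
Suppose that an algorithm returns $f_3(E)$, or a medoid of $E$ for $\alpha=3$, in at most $T$ steps for every sorted convex 2d PF $E$ of $N=5m+1$ points. Then $T=\Omega(N^2)$. Hence (iii) is false for $\alpha=3$.
\end{theorem}

\begin{proof}
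One value of $F$ takes $O(N)$ steps, so we can decide in $O(T+N)$ steps whether the point $z_0$ of a chain is a medoid. Let $\Gamma$ be the set of constants of this decision procedure, and take the chain of Lemma~\ref{ties}. Keep all coordinates fixed except $u$.

Choose a small box with rational corners and with $u^*$ in its interior. Let $S$ be the set of $u$ in this box for which all comparisons have the same outcomes as for $u^*$. These inputs are chains, and the procedure accepts them by (a). So $G_i(u)\geqslant0$ for all $i$ and all $u\in S$. By (c) and $G(u^*)=0$, there is $\gamma>0$ such that, for a small enough box,
\[ \sum_iG_i(u)=\sum_i|G_i(u)|\geqslant2\gamma\|u-u^*\|\qquad(u\in S). \]
Let $\lambda_0$ be the gradient of $\sum_iG_i$ at $u^*$. After shrinking the box again, $\langle\lambda_0,u-u^*\rangle\geqslant\gamma\|u-u^*\|$ on $S$. Thus, for every rational vector $\lambda$ with $\|\lambda-\lambda_0\|<\gamma$, the number $\langle\lambda,u^*\rangle$ is the least element of
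\[ A_\lambda=\{\langle\lambda,u\rangle: u\in S\}. \]

Introduce one variable for each entry of $u$ and for each value computed along the execution. Every step is a condition of degree at most $2$ over $\LL$. For instance, $w=p/q$ becomes $wq=p$, $q\neq0$, and $w=\sqrt p$ becomes $w^2=p$, $w\geqslant0$. The Fact applies to $A_\lambda$ with $n=O(T+N)$, so $\langle\lambda,u^*\rangle$ has degree $2^{O(T+N)}$ over $\LL$.

These vectors $\lambda$ span $\mathbb Q^r$, so $D$ is finite. They are dense in a ball, so one of them avoids the finitely many proper subspaces on which two $\LL$-embeddings of $\LL(u^*)$ in $\mathbb C$ give the same value to $\langle\lambda,u^*\rangle$. For this $\lambda$, the degree of $\langle\lambda,u^*\rangle$ is $D$. Lemma~\ref{degree} gives $2^{m(m+1)}\leqslant2^{O(T+N)}$, hence $T=\Omega(N^2)$.
\end{proof}

\section{Conclusion and perspectives}

On a 2d PF, nearest centers appear in the order of the points they serve. Clustering thus reduces to finding a cheapest assignment with at most $K$ runs, which three nested loops do in $O(KN^2)$ time and $O(KN)$ space. This gives every bound of \cite[Theorem 1]{DNT} for general fronts, and improves the cubic one when $K=o(N)$.

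The remaining assertion of that theorem, on one medoid of a convex front, holds for even integer exponents and fails for $\alpha=3$, where the quadratic bound of Theorem~\ref{main} is optimal. We have not settled it for the other exponents, in particular for $\alpha=1$. Theorem~\ref{lower} concerns exact computation in the model of Section 2, and does not exclude faster approximation algorithms for large fronts.

\end{document}
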